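# On identification of Boolean control networks from pooled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification problem of Boolean control networks (BCNs) is studied for pooled samples, where each record is the sum of the outputs of $s$ unnamed patients. Assume that the network has $n$ nodes and is O1-observable, that every state is the initial state of some patient, and that the data are exact and sufficient. Three results are obtained. (1) For odd $s<2^{n-1}$, the set of records identifies the network uniquely. (2) For even $s<2^{n-1}$, identification fails if and only if every state is carried by exactly $s/2$ patients and the network belongs to an explicit family of parity networks. (3) If the multiplicities of the records are known, the failures are characterized for every $s$ smaller than the number of patients. These results rest on a solution of Moser's $s$-sum problem for 0/1 vectors. For fixed odd $s<2^{n-1}$ and a given O1-test, a polynomial-time identification algorithm is provided.

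## 1. Introduction

Boolean networks (BNs) go back to Kauffman's work on gene regulation [9]. Adding inputs, such as drugs or reagents, gives Boolean control networks (BCNs). In the semi-tensor product formalism [1], a BCN is described by two structure matrices, and identification means recovering them from data up to a change of coordinates.

BNs with measured states were treated in [2], and BCNs observed along one trajectory in [3]. Wang, Feng and Cheng [14] introduced a framework modeled on medical detection. Samples are taken from many patients, and each sample is divided into portions that receive different input sequences. They proved that an O1-observable BCN is uniquely identifiable when every state is reachable from the initial state of some patient.

In [14], every record comes from one patient. Large screening programs, however, often mix samples before testing them [4]. If the composition of each pool is known, the individual responses can be recovered by linear algebra. If it is withheld, for instance for privacy, only unlabeled sums remain, and a rare state is never seen alone. This leads to our question: *which networks can still be identified when the samples are pooled $s$ at a time?* Anonymous population data have been considered for state estimation in known linear systems [15], but we know of no earlier treatment of this question.

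The closest mathematical work concerns Moser's problem, which asks whether $k$ numbers are determined by the multiset of their $s$-sums. Selfridge and Straus [13] proved that for $s=2$ this always holds precisely when $k$ is not a power of two. The standard counterexamples come from parity splittings [10, 13] and, for $k=2s$, from reflection. There are also sporadic failures at $(k,s)=(12,4)$, $(27,3)$ and $(486,3)$, and no complete list appears to be known; see the survey [6].

The general uniqueness criterion [8, 13] requires that $k$ is not a root of certain polynomials. It is silent for pairs such as $(2^5,10)$ and $(2^8,24)$, which occur as network sizes. It also needs the multiplicity of every sum, while sufficient data in the sense of [14] only tell us which records occur.

This paper makes three contributions.

(1) A multiset of $k>2s$ binary vectors, with multiplicities at most $s$, is shown to be determined among such multisets by the *convex hull* of its $s$-sums, apart from one explicit family (Theorem 3.6). When the sums are counted, all failures are classified for all $k>s$, and none is sporadic (Theorem 3.7).

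(2) Necessary and sufficient conditions are given for identifying an O1-observable BCN from pools when every state occurs among the patients (Theorems 3.9 and 3.11). For uncounted records, they cover every $s<2^{n-1}$. In this range only two single-output BNs with $n$ nodes can fail.

(3) An identification algorithm is given for odd $s$ in the same range.

Section 2 formulates the problem. Section 3 contains the criteria, the algorithm and examples, and Section 4 concludes. One proof is placed in Appendix A.

## 2. Preliminaries

### 2.1. Notation and responses

The following notation is used.

- $\delta_N^i$ is the $i$th column of $I_N$, $\Delta_N=\{\delta_N^1,\dots,\delta_N^N\}$, and $\delta_N[i_1\ \cdots\ i_p]$ is the matrix with columns $\delta_N^{i_1},\dots,\delta_N^{i_p}$.
- $E_r$ and $O_r$ are the sets of vectors in $\{0,1\}^r$ with an even and an odd number of ones. The function $\chi$ equals $1$ on $E_r$ and $-1$ on $O_r$.
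- For a real function $f$ and a finite set $U$, $f(U)=\sum_{x\in U}f(x)$.
- For a finite multiset $A$ of vectors, $|A|$ is its size and $\sum A$ is the sum of its members.
- A *pool* is a choice of $s$ of the $|A|$ members. The multiset of all $\binom{|A|}{s}$ pool sums is $A^{(s)}$, and its underlying set is $S_s(A)$.
- $P_s(A)=\operatorname{conv}S_s(A)$ is the $s$-set polytope of [5].

Consider a BCN with $n$ state nodes, $m$ input nodes and $l$ output nodes, in algebraic form:
$$x(t+1)=Fu(t)x(t),\qquad y(t)=Hx(t).\tag{2.1}$$
A BN is the case $m=0$. Two BCNs are *equivalent* if they differ by a permutation of $\Delta_{2^n}$.

Let $\Lambda$ be the set of pairs $(w,j)$, where $w$ is a finite, possibly empty, input sequence and $1\le j\le l$. The *response* of a state $x$ is the vector $\beta(x)\in\{0,1\}^\Lambda$ whose $(w,j)$ entry is the value of output node $j$ after $w$ is applied to $x$. The BCN is *O1-observable* if $\beta$ is injective.

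Define the shifts $\sigma_u$ by $(\sigma_uv)_{(w,j)}=v_{(uw,j)}$. Then $\sigma_u\beta(x)=\beta(Fux)$, so the *response set* $R=\beta(\Delta_{2^n})$ is closed under shifts. The next fact is standard in automata theory [12].

**Lemma 2.1.** *Let (2.1) be O1-observable. Another $n$-node BCN is equivalent to it if and only if its response set contains $R$. Moreover, every shift-closed set of $2^n$ vectors in $\{0,1\}^\Lambda$ is the response set of an $n$-node BCN.*

*Proof.* Equivalent networks have the same responses. Conversely, if the second response set contains $R$, then its response map $\beta'$ is a bijection onto $R$, since $|R|=2^n$. The permutation $\beta'^{-1}\beta$ preserves transitions and outputs. For the last claim, use the vectors as states, the shifts as transitions, and the entries at the empty sequence as outputs. ∎

### 2.2. Problem statement

A *cohort* consists of $k>s$ patients, of whom $k_x$ have initial state $x$. Let $P_0=\{x:k_x>0\}$, and let $A$ be the multiset of the patients' responses. As in [14], the BCN is *set-$P_0$ controllable* if every state can be reached from $P_0$; here zero steps are allowed.

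The samples of $s$ different patients are mixed, the mixture is divided into portions, and each portion receives an input sequence. For each output node, the assay reports in how many of the $s$ samples that node equals $1$. The *record* of a pool is therefore the sum of $s$ members of $A$.

**Assumption 1.** The data are exact and cover all pools and all input sequences. The numbers $n$ and $s$ are known. The cohort and the composition of the pools are unknown.

We add two cases to the four considered in [14].

- **Case 5** (uncounted records): the data are the set $S_s(A)$.
- **Case 6** (counted records): the data are the multiset $A^{(s)}$.

**Definition 2.2.** A BCN with a given cohort is *uniquely identifiable* if every $n$-node BCN that produces the same data, with any cohort, is equivalent to it.

The competing BCN need not be observable. Note that reducing every multiplicity larger than $s$ to $s$ does not change $S_s(A)$. We call this *truncation*, and put
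$$k^*=\sum_x\min(k_x,s).$$
If $P_0=\Delta_{2^n}$ and $s<2^{n-1}$, then $k^*>2s$.

## 3. Identification from pooled samples

### 3.1. Recovery of the responses

In this subsection $A$ and $B$ are finite multisets in $\{0,1\}^\Lambda$, for an arbitrary index set $\Lambda$. Only finitely many different coordinate functions occur on $A\cup B$. Keeping one of each, we may assume in the proofs that $\Lambda$ is finite.

A *literal* is a function $\xi_i$ or $1-\xi_i$ on $\{0,1\}^r$, where $r\ge2$. Let $\iota:\{0,1\}^r\to\{0,1\}^\Lambda$ be a map whose coordinates are constants or literals, and in which every variable occurs. Such a map is affine and injective. If $A$ consists of $c$ copies of $\iota(E_r)$ and $B$ of $c$ copies of $\iota(O_r)$, we call $(A,B)$ a *parity pair* of order $r$ and multiplicity $c$. Negating one variable exchanges the roles of $A$ and $B$.

We call $(A,B)$ a *mirror pair* if $|A|=2s$ and $B=\gamma-A$, where $\gamma=\frac1s\sum A$.

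Parts (i) and (iii) of the first lemma are the classical constructions [6, 10, 13].

**Lemma 3.1.**

(i) *A parity pair of multiplicity $1$ has $A^{(s)}=B^{(s)}$ for $s=2$ and $s=|A|-2$.*

(ii) *A parity pair of multiplicity $c$ has $S_{2c}(A)=S_{2c}(B)$.*

(iii) *A mirror pair has $A^{(s)}=B^{(s)}$.*

*Proof.* Two different vertices of equal parity are antipodal in a face of even dimension, and their sum is twice its center. Half of the antipodal pairs of that face are even and half are odd. Hence $E_r^{(2)}=O_r^{(2)}$. Applying $\iota$ and taking complementary pools gives (i).

A list of $2c$ vectors with multiplicities at most $c$ splits into $c$ pairs of different vectors: put equal vectors next to each other and pair positions $i$ and $i+c$. Conversely, $c$ such pairs use no vector more than $c$ times. So $S_{2c}(A)$ is the $c$-fold sumset of $S_2(\iota(E_r))$, and (ii) follows from (i).

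For (iii), match each pool of $A$ with the mirror image of its complement. ∎

A *face* $C$ of the cube is obtained by fixing some coordinates, and fixing one more gives a *half* of $C$. Let $A_C$ be the part of $A$ in $C$. A pool sum lies in $s\operatorname{conv}C$ exactly when the whole pool lies in $C$. Since $s\operatorname{conv}C$ is a face of $[0,s]^\Lambda$,
$$P_s(A_C)=P_s(A)\cap s\operatorname{conv}C.\tag{3.1}$$

Call $A$ and $B$ *matched* if $|A|\ge s$, $P_s(A)=P_s(B)$, and the following holds: whenever $|A_C|\ge s$, the face $C$ and each of its halves contain equally many members of $A$ and $B$. By (3.1), this relation is symmetric. It passes to faces with at least $s$ members, and to projections onto sets of coordinates.

**Lemma 3.2.** *Let $|A|\ge s$. Then $A$ and $B$ are matched under either of the following conditions:*

(i) *$P_s(A)=P_s(B)$, and all multiplicities in $A$ and $B$ are at most $s$;*

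(ii) *$A^{(s)}=B^{(s)}$.*

*Proof.* Let $|A_C|\ge s$. By (3.1), $P_s(A_C)=P_s(B_C)\neq\emptyset$, so $|B_C|\ge s$. For the half $C'=C\cap\{v_\lambda=1\}$, the maximum of $v_\lambda$ on $P_s(A_C)$ is $\min(s,|A_{C'}|)$. The other half is treated with $s-v_\lambda$. Thus a half with fewer than $s$ members of $A$ has equally many members of $B$.

It remains to prove $|A_C|=|B_C|$ whenever $|A_C|\ge s$. Under (ii), this follows from $\binom{|A_C|}{s}=\binom{|B_C|}{s}$. Under (i), use induction on $\dim C$. If $C$ is a point, both numbers equal $s$. Otherwise split $C$ into two halves, each of which is covered by the first paragraph or by induction. ∎

A linear function on $\mathbb R^d$ is *generic* if it is injective on $\{0,1\}^d$.

**Lemma 3.3.** *Let $1\le\tau\le2^{d-1}$. Suppose that for every generic $\varphi$, the set $T$ of the $\tau$ vertices of $\{0,1\}^d$ with the largest values of $\varphi$ has $\chi(T)=0$. Then $\tau=2$, or $d$ is even and $\tau=2^{d-1}$.*

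*Proof.* By perturbation, $\chi(T)=0$ for every set $T$ of $\tau$ vertices cut off by a linear inequality. Identify $\{0,1\}^{d-1}$ with the integers $0\le i<2^{d-1}$ through binary expansion. For $0\le p\le\tau$, the inequality $i+(2p-\tau)x_d<p$ cuts off
$$\{(i,0):i<p\}\cup\{(i,1):i<\tau-p\}.$$
Hence $\sum_{i<p}\chi(i)=\sum_{i<\tau-p}\chi(i)$. Subtracting consecutive equations gives
$$\chi(p)=-\chi(\tau-1-p),\qquad 0\le p<\tau.$$

Write $\tau=2^gh$ with $h$ odd, and take $p=2^gi$. Then
$$\chi(i)=(-1)^{g+1}\chi(h-1-i),\qquad 0\le i<h.$$
The choice $i=(h-1)/2$ shows that $g$ is odd. If $h\ge3$, then $\chi(1)=\chi(2)$ gives $\chi(h-2)=\chi(h-3)$, which is false because $h-3$ is even. So $\tau=2^g$ with $g$ odd.

Suppose $g\ge3$ and $d\ge g+2$. Give the coordinates the weights
$$1,2,\dots,2^{g-1},\ \tau-3,\ \tau-3,\ \tau,\dots,\tau.$$
The vertices of weight less than $\tau-2$ are the integers $0,\dots,\tau-3$ and two further unit vectors. These $\tau$ vertices have $\chi$-sum $-2$, a contradiction. Hence $g=1$ or $d=g+1$. ∎

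A set $I$ of coordinates is *critical* if the projections of $A$ and $B$ onto $I$ differ as multisets, and $I$ is minimal with this property. The next proposition is the main step.

**Proposition 3.4.** *Let $A\ne B$ be matched, with $k=|A|\ge2s$, and let $I$ be a critical set of size $r$. Then one of the following holds:*

(a) *$k=2s$, $r$ is odd, and some coordinate equals $1$ on exactly $s$ members of $A$;*

(b) *$r\ge4$, $s$ is even, and the two projections onto $I$ are $s/2$ copies of $E_r$ and $s/2$ copies of $O_r$, in some order.*

*Proof.* Replace $A$ and $B$ by their projections. Put $d=r-1$ and write points as $(x,\eta)$, with $x\in Q=\{0,1\}^d$ and $\eta\in\{0,1\}$.

By minimality, the difference of the multiplicity functions sums to zero on every edge of the cube. It is therefore $\pm c\chi$ for an integer $c\ge1$. Let $e(x)\ge c$ be the common number of members over $x$, and let $p(x)$ and $q(x)$ be the multiplicities of $(x,1)$ in $A$ and $B$. Exchanging $A$ and $B$ if necessary, we have
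$$q(x)-p(x)=c\chi(x).$$
Since $A$ and $B$ are matched, this forces $e(x)<s$ for every $x$. As $e(Q)=k\ge2s$, it follows that $d\ge2$.

*Step 1: a relation on the faces of the polytope.* A *cut* of a linear function $\varphi$ is a pair of subsets $U=\{\varphi>\lambda\}$ and $L=\{\varphi=\lambda\}\ne\emptyset$ of $Q$ such that
$$0\le j\le w,\qquad\text{where } j=s-e(U),\quad w=e(L).$$
Every $\varphi$ has a cut. The pools that maximize $\varphi$ consist of all members over $U$ and any $j$ members over $L$. On the corresponding face of $P_s(A)$, the coordinate $\eta$ ranges from
$$p(U)+\max(0,\,p(L)-w+j)\quad\text{to}\quad p(U)+\min(j,\,p(L)).$$
The same endpoints are obtained with $q$. Therefore
$$-c\chi(U)=\min(j,q(L))-\min(j,p(L))=\max(w-j,q(L))-\max(w-j,p(L)).$$

Suppose $\chi(L)\ne0$, and put $\theta=-\chi(U)/\chi(L)$. The interval between $p(L)$ and $q(L)$ has length $c|\chi(L)|$. The last display says that $\theta$ is both the fraction of this interval to the left of $j$ and the fraction to the right of $w-j$. Hence $0\le\theta\le1$, and
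$$\begin{cases}
2j<w,&\text{if }\theta=0,\\
2j>w,&\text{if }\theta=1,\\
w-2j=(1-2\theta)\,c\,|\chi(L)|,&\text{if }0<\theta<1.
\end{cases}\tag{3.2}$$

*Step 2: rounding the cut.* For generic $\varphi$, define
$$\mu_\varphi(x)=e(\{\varphi>\varphi(x)\})+\tfrac12e(x),\qquad T(\varphi)=\{x:\mu_\varphi(x)<s\}.$$
In a cut of $\varphi$, the set $L$ is one vertex, so $\theta$ is an integer. By (3.2), either $\theta=0$ and $T(\varphi)=U$, or $\theta=1$ and $T(\varphi)=U\cup L$. In both cases $\chi(T(\varphi))=0$. In particular, $|T(\varphi)|$ is even.

We claim that $|T(\varphi)|$ is constant. Two generic functions can be joined by a path that crosses the hyperplanes $\{\varphi:\varphi(x)=\varphi(y)\}$ one at a time. At a crossing, each level set in $Q$ is collinear, so it has at most two vertices.

Consider such a level $L$, with $U$ the set above it. On both sides of the crossing, the values of $\mu$ on $L$ lie in the open interval $(e(U),e(U\cup L))$. These intervals are disjoint for different levels, so membership in $T$ can change in only one level. Within that level, $\mu$ increases at one vertex and decreases at the other. Thus $|T|$ changes by at most one. Being even, it does not change.

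Call the constant $\tau$. The highest vertex belongs to $T(\varphi)$, so $\tau\ge1$. Since $\mu_\varphi+\mu_{-\varphi}=k\ge2s$, the sets $T(\varphi)$ and $T(-\varphi)$ are disjoint, so $\tau\le2^{d-1}$. By Lemma 3.3, either $\tau=2$ and $d\ge3$, or $d$ is even and $\tau=2^{d-1}$.

*Step 3: ties.* Suppose a linear function has a level $L=\{x,y\}$, and the set $U$ above it has $\tau-1$ vertices. Both $U\cup\{x\}$ and $U\cup\{y\}$ occur as $T(\varphi)$ for generic perturbations $\varphi$. Hence $e(U)<s<e(U\cup L)$ and $\chi(x)=\chi(y)=-\chi(U)$. So $(U,L)$ is a cut with $\theta=1/2$, and (3.2) gives
$$e(U)+\tfrac12e(L)=s.\tag{3.3}$$

*Step 4: the case $\tau=2$, $d\ge3$.* Let $L$ be any nonempty set of neighbors of a vertex $v$. The negative of a suitably weighted Hamming distance from $v$ has $L$ as a level, with only $v$ above it. By (3.3),
$$e(v)+\tfrac12\bigl(e(x)+e(y)\bigr)=s$$
for any two neighbors $x,y$ of $v$. There are at least three neighbors, so each has weight $s-e(v)$.

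Now let $L$ consist of three neighbors. This gives a cut with $j=s-e(v)$, $w=3j$ and $\theta=1/3$. By (3.2), $j=c$. As $v$ was arbitrary, $e\equiv c$ and $s=2c$. The two multiplicities at each point lie in $[0,c]$ and differ by $c$, so they are $0$ and $c$. This proves (b).

*Step 5: the case $d$ even, $\tau=2^{d-1}$.* Write the vertices of $Q$ as $\pm1$ vectors and let $Z=\{z:z_1=1\}$. For $z\in Z$, the function
$$\varphi(x)=(d-1)x_1-\sum_{i\ge2}z_ix_i$$
vanishes exactly at $\pm z$ and is positive exactly on $U=Z\setminus\{z\}$. Apply (3.3) to $\varphi$ and to $-\varphi$. Adding the two equations gives $k=2s$, and subtracting them gives $e(U)=e(-U)$.

Put $g(z)=e(z)-e(-z)$. We have shown that $g(z)=g(Z)$ for all $z\in Z$. Hence $g(Z)=|Z|\,g(Z)$, and $g(Z)=0$ because $|Z|\ge2$. Thus $e(Z)=s$, which proves (a). ∎

**Proposition 3.5.** *If $A\ne B$ are matched and $|A|>2s$, then $s$ is even and $(A,B)$ is a parity pair of multiplicity $s/2$ and order at least $4$.*

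*Proof.* Alternative (b) holds for every critical set. It gives $|A|=s2^{r-2}$, so all critical sets have the same size $r\ge4$. Consequently, any $r$ coordinates on which the projections differ form a critical set.

Fix a critical set $I$ and put $c=s/2$. We may assume that $A$ lies over $E_r$ and $B$ over $O_r$. Take $\lambda\notin I$. For $\xi\in\{0,1\}^I$, let $f(\xi)$ count those of the $c$ members over $\xi$ that have $v_\lambda=1$. We must show that $f/c$ is $0$, $1$ or a literal.

Exactly $s$ members of $A$ lie over each two-dimensional face of $\{0,1\}^I$. Since $A$ and $B$ are matched, $f$ has equal sums on the two diagonals of that face. Therefore $f$ is affine, say $f(\xi)=f_0+\sum_if_i\xi_i$.

Suppose some $f_i\ne0$. Then the projections onto $(I\setminus\{i\})\cup\{\lambda\}$ differ, so this set is critical. By (b), over each edge in direction $i$, the coordinate $v_\lambda$ is $0$ throughout one multiset and $1$ throughout the other. Hence $|f_i|=c$. Since $0\le f\le c$, the function $f/c$ is $\xi_i$ or $1-\xi_i$.

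Otherwise $f$ is a constant $c'$. After negating coordinate $\lambda$ if necessary, $c'\ge c/2$. The restrictions of $A$ and $B$ to the face $v_\lambda=1$ are matched, have at least $s2^{r-3}\ge2s$ members, and have $I$ as a critical set. Alternative (a) is impossible for them, since an odd $r$ would give at least $4s$ members. So (b) holds, and $c'=s/2=c$. ∎

**Theorem 3.6.** *Let $A\ne B$ be multisets of 0/1 vectors with multiplicities at most $s$, and let $|A|>2s$. The following are equivalent:*

(i) *$S_s(A)=S_s(B)$;*

(ii) *$P_s(A)=P_s(B)$;*

(iii) *$s$ is even and $(A,B)$ is a parity pair of multiplicity $s/2$.*

*Proof.* Clearly (i) implies (ii). Lemma 3.2 and Proposition 3.5 show that (ii) implies (iii). Lemma 3.1 shows that (iii) implies (i). ∎

When the sums are counted, the restrictions on size and multiplicities can be removed. The next theorem, proved in Appendix A, solves Moser's problem for binary vectors.

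**Theorem 3.7.** *Let $A\ne B$ be multisets of 0/1 vectors, and let $1\le s<|A|$. Then $A^{(s)}=B^{(s)}$ if and only if $(A,B)$ is a mirror pair, or $s\in\{2,|A|-2\}$ and $(A,B)$ is a parity pair of multiplicity $1$.*

### 3.2. Identification of BNs and BCNs

We next determine when both sides of a parity pair are generated by networks.

**Definition 3.8.** A *parity network* is a BCN whose $2^n$ states are the vectors of $E_{n+1}$, such that:

- each input value permutes the $n+1$ bits and negates an even number of them;
- each output node is a constant or a literal;
- each bit is moved to an observed position by some input sequence.

Its *companion* is the BCN given by the same rules on $O_{n+1}$.

**Theorem 3.9** (Uncounted records). *Let BCN (2.1) be O1-observable and set-$P_0$ controllable, and let $k^*>2s$.*

(i) *The BCN is uniquely identifiable, except possibly when $s$ is even, $|P_0|$ is a power of two, and $k_x=s/2$ for all $x\in P_0$.*

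(ii) *Suppose $P_0=\Delta_{2^n}$. The BCN fails to be uniquely identifiable if and only if $s$ is even, $k_x=s/2$ for all $x$, and the BCN is equivalent to a parity network.*

*Proof.* Suppose an inequivalent $n$-node BCN produces the same records. Let $A$ and $B$ be the two truncated multisets of responses. By O1-observability, $|A|=k^*$.

If $A=B$, the second response set contains $\beta(P_0)$ and all its repeated shifts. By set-$P_0$ controllability it contains $R$, contrary to Lemma 2.1. So $A\ne B$, and Theorem 3.6 shows that $(A,B)$ is a parity pair of multiplicity $s/2$. Truncation cannot create this multiplicity, so $k_x=s/2$ on $P_0$. This proves (i).

Now let $P_0=\Delta_{2^n}$. The pair has order $n+1$. The sets $\iota(E_{n+1})$ and $\iota(O_{n+1})$ have $2^n$ elements each, so they are the two full response sets. Both are shift-closed, and hence
$$g_u=\iota^{-1}\sigma_u\iota$$
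is a parity-preserving map of $\{0,1\}^{n+1}$.

Each variable is a coordinate of $\iota$ or its negation, so each of the $n+1$ coordinates of $g_u$ is a constant or a literal. Their sum modulo $2$ is $\xi_1+\dots+\xi_{n+1}$. Therefore each variable occurs exactly once, and the number of negations is even. The output nodes are coordinates of $\iota$, and the occurrence of every variable in $\iota$ is the third condition of Definition 3.8. So the BCN is equivalent to a parity network.

Conversely, for a parity network, let $\iota(\xi)$ be the response of $\xi\in\{0,1\}^{n+1}$ under its rules. This map has the form required for a parity pair. With $s/2$ patients per state, the network and its companion give the same records by Lemma 3.1. Their response sets are disjoint, so they are inequivalent. ∎

**Corollary 3.10.** *Consider an observable BN with one output node, with $P_0=\Delta_{2^n}$ and $s<2^{n-1}$. It fails to be uniquely identifiable from uncounted records if and only if $k_x=s/2$ for all $x$ and it is equivalent to one of the two networks*
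$$\begin{cases}
x_i(t+1)=x_{i+1}(t),\quad 1\le i<n,\\
x_n(t+1)=x_1(t)\oplus\cdots\oplus x_n(t)\oplus\varepsilon,\\
y(t)=x_1(t),
\end{cases}\qquad\varepsilon\in\{0,1\}.\tag{3.4}$$

*Proof.* In a parity network with $m=0$ and $l=1$, every bit visits the observed position, so the permutation is an $(n+1)$-cycle. The number of negations is even, so $n+1$ steps give the identity map. The outputs $y(0),\dots,y(n)$ are literals of different bits, and hence have a fixed parity $\varepsilon$. Thus $R$ consists of the $2^n$ sequences with
$$y(t)\oplus\cdots\oplus y(t+n)=\varepsilon\quad\text{for all }t.$$
This is the response set of (3.4).

Conversely, the networks (3.4) are equivalent to the cyclic shift on $E_{n+1}$ and to its companion, and these give the same records. ∎

The networks (3.4) are the pure and complemented summing registers of shift register theory [7].

**Theorem 3.11** (Counted records). *Let BCN (2.1) be O1-observable, with $P_0=\Delta_{2^n}$ and $1\le s<k$. It fails to be uniquely identifiable if and only if one of the following holds:*

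(i) *$k=2^n$, $s\in\{2,2^n-2\}$, and the BCN is equivalent to a parity network;*

(ii) *$k=2s$, and for $\gamma=\frac1s\sum_xk_x\beta(x)$, the set $\gamma-R$ consists of 0/1 vectors, is shift-closed, and differs from $R$.*

*Proof.* Repeat the proof of Theorem 3.9 without truncation, using Theorem 3.7. Parity pairs give (i). For a mirror pair, the $2^n$ vectors of $\gamma-R$ must be the full response set of the competing network. By Lemma 2.1, such a network exists and is inequivalent to (2.1) exactly under (ii). ∎

We now make identification constructive. As in [14], suppose an *O1-test* is given, that is, a finite set of input sequences which distinguishes every pair of states. Let $W$ be the set of their prefixes. Restrict the records to the coordinates $(w,j)$ and $(uw,j)$, where $w\in W$ and $u$ is an input value.

Let $S$ be the set of restricted records, and let $A$ be the truncated multiset of restricted responses. For a face $C$, put $S_C=S\cap s\operatorname{conv}C$.

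**Algorithm 1.** Identify $(F,H)$ from uncounted records (Case 5, $s$ odd).

**Input:** $S$. **Output:** $F,H$.

- **Step 1.** Let $C_0$ be the whole cube. While $|A_{C_i}|>4s$, split $C_i$ along a coordinate and let $C_{i+1}$ be a half containing at least half of its members. Call the last face $C$.
- **Step 2.** List the 0/1 vectors in the affine hull of $\frac1sS_C$. By exhaustive search, find the multiset of $|A_C|$ such vectors, with multiplicities at most $s$, whose set of $s$-sums is $S_C$.
- **Step 3.** Go back along the chain. Given $K=A_{C_{i+1}}$, assign to $v\in C_i\setminus C_{i+1}$ the multiplicity
$$\max\{\,0\le j\le s:\ jv+S_{s-j}(K)\subseteq S\,\}.$$
Only vectors in $S-b$ need be tested, for one fixed $b\in S_{s-1}(K)$.
- **Step 4.** Use the distinct recovered vectors as states, and read $H$ from the entries at the empty sequence. The successor of $v$ under $u$ is the vector $v'$ with $v'_{(w,j)}=v_{(uw,j)}$ for all $w\in W$ and all $j$.

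Step 4 is the matching of data arrays used in [14].

**Proposition 3.12.** *Let $s$ be fixed and odd, $P_0=\Delta_{2^n}$ and $k^*>2s$. Given an O1-test, Algorithm 1 returns a BCN equivalent to (2.1), in time polynomial in the size of $S$.*

*Proof.* The induction in Lemma 3.2 computes the counts needed in Step 1. For each count, it expands at most $|S|$ faces of each dimension. Step 1 stops because a point carries at most $s$ members, and it ends with $2s<|A_C|\le4s$.

Since $|A_C|>s$, every difference of two members is a difference of two pool sums. Hence $A_C$ and $\frac1sS_C$ have the same affine hull. This hull is parametrized by fewer than $4s$ coordinates, so it contains fewer than $2^{4s}$ binary vectors. Step 2 therefore tests at most $2^{16s^2}$ candidates, and by Theorem 3.6 only $A_C$ passes.

In Step 3, let $K'$ be the part of $A$ in $C_i\setminus C_{i+1}$. If $v$ has multiplicity at least $j$, the inclusion clearly holds. Conversely, if it holds, the coordinates fixed in $C_{i+1}$ show that
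$$jv+S_{s-j}(K)\subseteq S_j(K')+S_{s-j}(K).$$
Take a linear function $\varphi$ whose only maximum on the cube is at $v$. Comparing maxima gives $j\varphi(v)\le\max_{S_j(K')}\varphi$, so $K'$ contains $j$ copies of $v$.

Step 4 is correct because $W$ distinguishes all states. Finally, fixing $s-1$ members of a pool and varying the last shows that $A$ has at most $|S|+s$ distinct members. So all sets used have polynomial size. ∎

**Example 1.** For $\varepsilon\in\{0,1\}$, consider
$$x_1^+=x_2\oplus u,\qquad x_2^+=x_3\oplus u,\qquad x_3^+=x_1\oplus x_2\oplus x_3\oplus\varepsilon,\qquad y=x_1.$$
With $1\sim\delta_2^1$ and $0\sim\delta_2^2$, the structure matrices are $H=\delta_2[1\ 1\ 1\ 1\ 2\ 2\ 2\ 2]$ and
$$\begin{aligned}
F_0&=\delta_8[7\ 6\ 4\ 1\ 8\ 5\ 3\ 2\ \ 1\ 4\ 6\ 7\ 2\ 3\ 5\ 8],\\
F_1&=\delta_8[8\ 5\ 3\ 2\ 7\ 6\ 4\ 1\ \ 2\ 3\ 5\ 8\ 1\ 4\ 6\ 7].
\end{aligned}$$
Adjoining $x_4=x_1\oplus x_2\oplus x_3\oplus\varepsilon$ shows that these are a parity network and its companion. They are inequivalent, since only the first has a fixed point under $u=0$. Both are controllable, and in both any input sequence of length two distinguishes all states.

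Take one patient per state. For $s=2$, the two networks give the same 28 records, counted with multiplicity. For $s=3$, each is uniquely identifiable by Theorem 3.9. For instance, under $u\equiv0$, only the second has a record beginning with $1,1,1,0$. Thus a larger pool can succeed where a smaller one fails.

**Example 2.** The condition $k^*>2s$ cannot be relaxed to $k^*\ge2s$. Consider the observable three-node BN consisting of a six-cycle with outputs $1,1,0,1,0,0$ and two fixed points with outputs $0$ and $1$. For $s\ge4$, place one patient at each state of the cycle and $s-3$ at each fixed point.

Then $k=k^*=2s$, and exactly $s$ patients have output $1$ at each time. Negating the output therefore gives a mirror pair. The new cycle reads $0,0,1,0,1,1$, which is not a rotation of the old one, so identification fails.

**Remark 3.13.** The quantitative readout is essential. Suppose the assay only reports whether some sample in the pool is positive. Take a BN that is one cycle with a single output $0$, and one patient per state. Every pool with $s\ge2$ is then always positive, just as for a network with constant output $1$.

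Table 1 compares the results for O1-observable networks.

| Approach | Pool size | Records | Initial states | Failures |
|---|---|---|---|---|
| [14] | $s=1$ | uncounted | reach all states | none |
| Theorem 3.9(i) | odd $s<k^*/2$ | uncounted | reach all states | none |
| Theorem 3.9(ii) | even $s<k^*/2$ | uncounted | all states | parity networks with $k_x\equiv s/2$ |
| Theorem 3.11 | $s<k$ | counted | all states | parity networks with $k_x\equiv1$ and $s\in\{2,k-2\}$; mirror pairs at $k=2s$ |

*Table 1. Identification from individual and pooled samples.*

## 4. Conclusions

When every state occurs among the patients and $s<2^{n-1}$, anonymous pooling preserves the identifiability of every O1-observable BCN, except for parity networks with exactly $s/2$ patients per state. Choosing an odd pool size removes this exception. With counted records, the failures have been characterized for all $s<k$.

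Two problems are not settled here. One is to classify the failures for uncounted records when $k^*\le2s$. The other is to determine how many random pools are needed when the data are incomplete or noisy.

## Appendix A. Proof of Theorem 3.7

Sufficiency is Lemma 3.1. Suppose $A^{(s)}=B^{(s)}$ and put $k=|A|$. Counting the sums gives $|B|=k$, and adding them gives $\sum A=\sum B$. Passing to complementary pools, we may assume $2s\le k$. Since $A\ne B$, we have $s\ge2$. By Lemma 3.2, $A$ and $B$ are matched.

*The case $k>2s$.* By Proposition 3.5, $(A,B)$ is a parity pair of multiplicity $c=s/2$ and order $r\ge4$. Suppose $c\ge2$. In the coordinates $\xi$, count the pools with sum
$$(c-1,\ c-1,\ 1,\ 1,\ 0,\dots,0).$$
On the odd side, all $2c$ members must be unit vectors, which gives $c^4$ pools.

On the even side, a pool must contain all $c$ zero vectors and $c$ vectors with two ones. Their supports are either $c-1$ copies of $\{1,2\}$ together with $\{3,4\}$, or $c-2$ copies of $\{1,2\}$ together with one of the two matchings between $\{1,2\}$ and $\{3,4\}$. This gives
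$$c^2+2c^2\binom c2=c^4-c^3+c^2\ne c^4$$
pools, a contradiction. Hence $c=1$ and $s=2$.

*The case $k=2s$.* Alternative (b) of Proposition 3.4 would give $k\ge4s$, so (a) holds. Some coordinate therefore splits $A$ into parts $A_0,A_1$ and $B$ into parts $B_0,B_1$, all of size $s$. Its value in a pool sum tells how many members come from each part. In particular, $\sum A_i=\sum B_i$ for $i=0,1$.

Delete this coordinate. Following the generating function method of [10], put
$$X=\sum_{v\in A_0}z^v,\qquad Y=\sum_{v\in A_1}z^{\mathbf 1-v},$$
where $z^v=\prod_\lambda z_\lambda^{v_\lambda}$, and define $X',Y'$ likewise from $B$. Write $\widetilde X$ for $X$ with every variable squared. The pools with exactly one and exactly two members in part $0$ give
$$XY=X'Y',\qquad (X^2-\widetilde X)(Y^2-\widetilde Y)=(X'^2-\widetilde{X'})(Y'^2-\widetilde{Y'}).$$
Let $\kappa(X)=X^2/\widetilde X$. These equations show that $\kappa(X),\kappa(Y)$ have the same product and the same sum as $\kappa(X'),\kappa(Y')$. In the field of rational functions, it follows that $\kappa(X')=\kappa(V)$ for $V=X$ or $V=Y$.

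The function $h(\omega)=\log\bigl(X'(e^\omega)/V(e^\omega)\bigr)$ is smooth for real $\omega$ and satisfies $h(2\omega)=2h(\omega)$. Letting $N\to\infty$ in $h(\omega)=2^Nh(2^{-N}\omega)$ shows that $h$ is linear. By the linear independence of exponentials, $X'=z^bV$ for an integer vector $b$.

If $V=X$, then $B_0=A_0+b$, and $b=0$ because the sums agree. Then $Y'=Y$ and $A=B$, a contradiction.

Hence $V=Y$, so $X'=z^bY$ and $Y'=z^{-b}X$. This means
$$B_0=\mathbf 1+b-A_1,\qquad B_1=\mathbf 1+b-A_0.$$
Restoring the deleted coordinate gives $B=\gamma-A$ for some vector $\gamma$. Finally, $\sum A=\sum B$ gives $\gamma=\frac1s\sum A$. ∎
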